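# Non-Asymptotic Burnetas–Katehakis Regret Bounds with Optimal Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret in an ergodic average-reward MDP is asymptotically $K(\mathcal M)\log T$, where $K(\mathcal M)$ is the Burnetas–Katehakis constant. We determine the cost of reaching this regime. Consider MDPs with $S$ states, $A$ actions, bias span $H$ and gaps at least $\Delta$, whose optimal policy has mixing time $\tau$ and stationary probabilities at least $\mu$. Once $T$ and $1/\mu$ exceed a polynomial in the other parameters, the minimax regret is of order
$$\frac{SAH^2}{\Delta}\log T+\frac{SH\tau}{\Delta}\log\min\{T,1/\mu\},$$
up to an additive $\widetilde O(S^2AH)$ that depends on neither $T$ nor $\mu$. One optimistic algorithm, given a bound on $H$, attains this rate. It also attains the exact constant $K(\mathcal M)$, with a finite-time remainder that is only logarithmic in $1/\mu$. The mixing time is unavoidable: five states with constant gaps, span and diameter can force regret $\Omega(\sqrt T)$.

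## 1 Introduction

A reinforcement learner should stop making mistakes quickly when wrong actions are clearly wrong. The classical result of this kind concerns a tabular Markov decision process (MDP) that runs forever without resets. Burnetas and Katehakis [BK97] proved that in an ergodic MDP the best possible regret is
$$(K(\mathcal M)+o(1))\log T,\tag{1}$$
where $K(\mathcal M)$ is at most a sum of terms $H^2/\mathrm{gap}(x,a)$ over the suboptimal actions. The time needed to travel between states does not appear in $K(\mathcal M)$.

Simchowitz and Jamieson [SJ19] pointed out that this can mislead. The $o(1)$ hides hitting times, and the known analyses may take effect only after exponentially many steps. They then gave a finite-time gap-dependent bound with no hitting times, but for *episodic* MDPs. The question that motivated them concerns the setting without resets:

*How much regret must be paid before (1) takes effect, and on what does that amount depend?*

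### 1.1 Contributions

We show that the amount is linear in the mixing time of the optimal policy and logarithmic in the time it needs to reach its rarest state. We give an algorithm, $\mathsf{EarlyUCB}$, with two guarantees.

- It satisfies a gap-dependent logarithmic bound at every $T$. The bound involves neither the diameter nor the mixing or hitting times of suboptimal policies (Theorem 2.1).
- It attains the constant $K(\mathcal M)$, with a remainder proportional to $\log(1/\mu)$ plus a polynomial that does not depend on $\mu$ (Theorem 2.2).

Our lower bounds apply to every algorithm.

- Both leading terms of Theorem 2.1 are minimax optimal up to universal constants (Theorem 2.3). As a consequence, the time before (1) takes effect can be exponential in the mixing time.
- No finite-time logarithmic bound can depend only on $S$, $A$, the gaps, the span and the diameter (Proposition 2.4). So the direct analogue of [SJ19] is false without resets.

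### 1.2 Related Work

**Asymptotic bounds.** The theory of [BK97, GL97] was developed further in [TB08, OPT18, PM22], and was extended to communicating MDPs in [BM25, Boo25]. To our knowledge, none of these works has a remainder logarithmic in the hitting times, or a matching lower bound on the remainder. Wagenmaker and Foster [WF23] study finite-time instance optimality in a framework that includes episodic MDPs.

**Diameter-dependent bounds.** UCRL2 [JOA10] has regret $O(D^2S^2A\log T/g)$, up to an additive term. Here $D$ is the diameter and $g$ is the gap in *gain* between the best and second-best policies; see also [FCG10]. The gain gap can be arbitrarily small when all action gaps are constant.

**Gap-independent bounds.** The minimax rate is $\widetilde\Theta(\sqrt{HSAT})$ [BZ24, ZZC26]. Our planning step is closest to that of [ZZC26]. It uses span truncation from [FPLO18], a monotone Bernstein bonus after [ZJD21], and the KL indices of [BK97, FCG10].

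**Episodic gap-dependent bounds.** Clipping and strong optimism are due to [SJ19]. Refinements appear in [XMD21, DMMZ21, CZZFD25]. In particular, [CZZFD25] combines the clipping of optimal actions with a total-variance argument, as we do.

**What is new here.** Episodic clipping relies on the end of the episode and on pointwise optimism of the value function. Neither is available in our setting, and we replace them with a potential function. A second ingredient, sampling each action slightly before optimism would demand it, gives the exact constant.

### 1.3 Problem Setting, Notation, and Organization

**Average-reward MDP.** There are $S\ge2$ states and $A\ge2$ actions. A pair $z=(x,a)$ has a known reward $r(z)\in[0,1]$, as in [BK97], and an unknown transition law $p_z$. We fix a solution of
$$g^\star+h^\star(x)=\max_a\{r(x,a)+p_{x,a}h^\star\},\qquad \min h^\star=0 .$$
One exists in every weakly communicating MDP. Let $H=\max\{1,\max h^\star\}$ and
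$$\mathrm{gap}(z)=g^\star+h^\star(x)-r(z)-p_zh^\star\in[0,2H],\qquad V(z)=\mathrm{Var}_{p_z}(h^\star).$$
The pairs with zero gap form $\mathcal Z_{\rm opt}$. The others form $\mathcal Z_{\rm sub}$, which we assume is nonempty, and $\mathrm{gap}_{\min}$ is their smallest gap. An *optimal policy* is a deterministic stationary policy that uses only $\mathcal Z_{\rm opt}$. The MDP is *ergodic* if every stationary policy is irreducible.

**Regret.** The learner plays $z_1,z_2,\dots$ along a single trajectory. We define $R_T=\mathbb E\sum_{t\le T}\mathrm{gap}(z_t)$. By telescoping, this is within $H$ of $Tg^\star-\mathbb E\sum_{t\le T}r(z_t)$.

**Notation and organization.** For a function $f$ on states and $z=(x,a)$, write
$$\mathrm{sp}(f)=\max f-\min f,\qquad \mathsf Df(z)=p_zf-f(x),\qquad \mathrm{Var}_z(f)=\mathrm{Var}_{p_z}(f).$$
The letter $C$ denotes universal constants, which may change from line to line, and $\lesssim$ hides such a constant. Section 2 states the results and Section 3 explains the method. All proofs are in the appendices.

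### 1.4 An Optimistic Algorithm

The only parameter of $\mathsf{EarlyUCB}$ is a bound $B\ge H$. *Round* $j\ge0$ consists of the times $2^j\le t<2^{j+1}$. Put
$$\delta_j=2^{-j}(j+1)^{-2},\qquad \beta_j=\log(4SA/\delta_j),\qquad \ell_j=2\beta_j .$$
Let $n_t(z)$ count the plays of $z$ before time $t$, and let $\hat p=\hat p_{z,n}$ be the empirical law of its first $n$ transitions. Define
$$I^{\rm B}_{z,n,j}(v)=\hat pv+\sqrt{\frac{8\ell_j\mathrm{Var}_{\hat p}(v)}{n}+\Big(\frac{150B(S+\ell_j)}{n}\Big)^2},$$
$$I^{\rm KL}_{z,n,j}(v)=\max\{qv:\ n\,\mathrm{KL}(\hat p\|q)\le\beta_j+S\log(n+1)\},$$
$$U_{z,j}(v;N)=r(z)+\min\Big\{\max v,\ \min_{1\le n\le N}I^{\rm B}_{z,n,j}(v),\ \min_{1\le n\le N}I^{\rm KL}_{z,n,j}(v)\Big\}.$$
A new *epoch* starts when a round starts, or when some count has just reached one of $1,2,4,\dots$.

**Planning.** Suppose an epoch starts at time $t$ in round $j$. Let
$$\mathcal Tv(x)=\max_aU_{(x,a),j}(v;n_t(x,a)),\qquad \Gamma v=\min\{v,\min v+3B\}.$$
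Compute $\bar h$ such that
$$\mathrm{sp}(\bar h)\le3B,\qquad \mathrm{sp}(\Gamma\mathcal T\bar h-\bar h)\le B2^{-j}.\tag{2}$$
Value iteration does this (Appendix C.1). Set $\bar g=\max(\Gamma\mathcal T\bar h-\bar h)$, and let $\bar\pi(x)$ attain the maximum in $\mathcal T\bar h(x)$.

**Acting.** At time $t$ in state $x$, call $a$ *eligible* if $a=\bar\pi(x)$ or if $z=(x,a)$ satisfies
$$U_{z,j+1}(\bar h;n_t(z))+\frac{B}{n_t(z)\vee1}\ge\bar g+\bar h(x).\tag{3}$$
Play an eligible action with the smallest count. Condition (3) uses the confidence level of the *next* round.

## 2 Main Results

**Definition (mixing time and rarity).** Let $\tau\ge1$ be the least number with the following property. For the kernel $P$ of every optimal policy and every $f$ with values in $[0,1]$, there are a constant $c$ and a function $v$ with
$$v-Pv=f-c,\qquad \mathrm{sp}(v)\le\tau.$$
If the optimal policy is unique, let $\mu$ be its smallest stationary probability. Otherwise let $\mu=0$.

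The number $\tau$ is finite exactly when each optimal policy has a single recurrent class, which we assume from now on. It is at most twice the usual total-variation mixing time, and it is finite for periodic chains too. Taking $f$ to be the reward shows that $H\le\tau$.

If $Y$ is a set of stationary mass $m>0$, then $f=\mathbb 1_Y$ gives $Pv=v+m$ outside $Y$. Optional stopping yields, from every initial state,
$$\mathbb E[\text{hitting time of }Y]\le\tau/m .\tag{4}$$

Put $\Lambda=SAB\tau/\min\{1,\mathrm{gap}_{\min}\}$ and
$$C_{\rm sub}=\sum_{z\in\mathcal Z_{\rm sub}}\frac{V(z)}{\mathrm{gap}(z)}+SAB\log\frac{4B}{\mathrm{gap}_{\min}},\qquad 
C_{\rm opt}=|\mathcal Z_{\rm opt}|\Big(\frac{H\tau}{\mathrm{gap}_{\min}}+B\log\frac{4B\tau}{\mathrm{gap}_{\min}}\Big).$$

**Theorem 2.1 (logarithmic regret).** For all $T\ge1$, $\mathsf{EarlyUCB}$ satisfies
$$R_T\lesssim C_{\rm sub}\log(\Lambda T)+C_{\rm opt}\log\big(\Lambda\min\{T,1/\mu\}\big)+S^2AB\log\Lambda .$$

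**The three terms.** The first term pays for testing suboptimal actions. The second pays for evaluating the long stretches of optimal play that follow them. It stops growing at time $1/\mu$, because after time polynomial in $\Lambda/\mu$ optimal play supplies these samples for free. The third term does not depend on $T$. The theorem allows ties and unreachable states, in which case $\mu=0$.

**The exact constant.** For $\eta\in[0,1/2]$ and $z\in\mathcal Z_{\rm sub}$, define
$$\kappa_\eta(z)=\inf\{\mathrm{KL}(p_z\|q):\ qh^\star\ge p_zh^\star+(1-\eta)\,\mathrm{gap}(z)\},\qquad K_\eta(\mathcal M)=\sum_{z\in\mathcal Z_{\rm sub}}\frac{\mathrm{gap}(z)}{\kappa_\eta(z)},$$
with $\inf\emptyset=\infty$. Then $K=K_0$ is the Burnetas–Katehakis constant for unknown supports. On ergodic MDPs, every uniformly good algorithm has $\liminf R_T/\log T\ge K(\mathcal M)$ [BK97, OPT18].

Compactness and lower semicontinuity give $K_\eta\downarrow K$ as $\eta\downarrow0$. Pinsker's inequality gives
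$$\kappa_\eta(z)\ge \mathrm{gap}(z)^2/(2H^2).\tag{5}$$

**Theorem 2.2 (finite-time Burnetas–Katehakis bound).** Suppose $\mu>0$. For all $T\ge1$ and $\eta\in(0,1/2]$, $\mathsf{EarlyUCB}$ satisfies
$$R_T\le(1+\eta)K_\eta(\mathcal M)\log T+C\,(C_{\rm sub}+C_{\rm opt})\log\frac1\mu+\Big(\frac\Lambda\eta\Big)^{C}.$$
In particular, $\limsup R_T/\log T\le K(\mathcal M)$.

Every ergodic MDP with a unique optimal policy has $\mu>0$. By Kac's formula, $1/\mu$ is the largest expected return time under that policy.

### 2.1 A Matching Lower Bound

In this subsection $S,A,H,\tau,\Delta,\mu$ are parameters of a class $\mathfrak M$. It contains the ergodic MDPs with at most $S$ states, $A$ actions and a unique optimal policy, whose span is at most $H$, mixing time at most $\tau$, minimal gap at least $\Delta$, and optimal stationary probabilities at least $\mu$.

**Theorem 2.3 (minimax regret).** Let $S\ge5$, $A\ge3$, $H\ge4$, $\tau\ge2H$ and $0<\Delta\le1/8$. Suppose $T$ and $1/\mu$ are both at least $(SAH\tau/\Delta)^C$, and put
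$$\Psi=\frac{SAH^2}{\Delta}\log T+\frac{SH\tau}{\Delta}\log\min\{T,1/\mu\}.$$
Then
$$\Psi\ \lesssim\ \inf_{\mathsf{Alg}}\ \sup_{\mathcal M\in\mathfrak M}R_T\ \lesssim\ \Psi+S^2AH\log\frac{SAH\tau}{\Delta}.$$
The lower bound holds even if the algorithm knows $T$ and all the parameters, and it uses only MDPs of diameter $O(SH)$.

By (5), $K_\eta(\mathcal M)\le2SAH^2/\Delta$ throughout $\mathfrak M$. This has two consequences.

- Taking $T\approx1/\mu\to\infty$ shows that, when $\tau\ge CAH$, the coefficient of $\log(1/\mu)$ in Theorem 2.2 is optimal over $\mathfrak M$ up to a constant.
- If an algorithm has $R_T\le 2K(\mathcal M)\log T$ throughout $\mathfrak M$ at some $T\ge1/\mu$, then $T\ge(1/\mu)^{\tau/(CAH)}$. The exponential delay that [SJ19] warned about is therefore unavoidable.

### 2.2 Why the Dependence on $\tau$?

Suppose an action leads to a region in which optimal play remains for $\tau$ steps. A change of order $\Delta/\tau$ in the average reward of that region can make the action optimal. Excluding this change can take $H\tau^2/\Delta^2$ observations. They require $H\tau/\Delta^2$ entries into the region, and each entry costs $\Delta$. A quick but costly exit makes the diameter small without removing the difficulty.

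**Proposition 2.4.** For every $T\ge C$ there are two ergodic MDPs with five states and two actions such that:

1. each has a unique optimal policy and $\mathrm{gap}_{\min}\ge1/8$;
2. their spans, diameters and constants $K(\mathcal M)$ are at most $C$;
3. every algorithm has $R_T\gtrsim\sqrt T$ on one of them.

## 3 Gap-Dependent Bounds via Clipping with a Potential

Fix an epoch. Adding a constant to $\bar h$ does not change the algorithm, so we normalize it so that
$$u=\bar h-h^\star\quad\text{has minimum }0.$$
Then $0\le u\le4B$. Put $\varepsilon=\bar g-g^\star$ and $\lambda=1/(16B)$. The analysis rests on two inequalities.

The first is an approximate form of the strong optimism of [SJ19]:
$$\mathsf Du(z)-\lambda\mathrm{Var}_z(u)\le\varepsilon\qquad\text{for all }z=(x,a)\in\mathcal Z_{\rm opt}\text{ with }u(x)<B.\tag{6}$$
The second says that a pair $z$ has *surplus at most* $e\ge0$:
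$$\varepsilon+\mathrm{gap}(z)\le e+\mathsf Du(z)+\lambda\mathrm{Var}_z(u).\tag{7}$$
Drift terms telescope along the trajectory, so (7) essentially bounds the regret by the sum of the surpluses. That sum is of order $\sqrt T$, because optimal pairs keep contributing to it.

### 3.1 The Clipping Step

Define the clipping levels
$$\gamma_0=\frac{\mathrm{gap}_{\min}}{80H\tau},\qquad 
\gamma(z)=\begin{cases}\mathrm{gap}(z)/4,&z\in\mathcal Z_{\rm sub},\\ \gamma_0(1+V(z)),&z\in\mathcal Z_{\rm opt}.\end{cases}$$

**Proposition 3.1.** Let $0\le u\le4B$ have minimum $0$, and suppose (6) holds. Then $\varepsilon\ge0$. Moreover, there is a function $0\le w\le7B$ such that every $z$ and $e\ge 0$ satisfying (7) also satisfy
$$\tfrac12\mathrm{gap}(z)\le(2e-\gamma(z))_++\mathsf Dw(z).$$

There are two cases. If $\varepsilon$ is large, it absorbs small surpluses directly. If $\varepsilon$ is small, (6) forces $u$ to be small on a set that optimal play reaches in $2\tau$ expected steps. Small surpluses then accumulate to only a fraction of $\mathrm{gap}_{\min}$, which is too little to justify a suboptimal action.

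### 3.2 Analysis of $\mathsf{EarlyUCB}$

**Proposition 3.2 (surplus bound).** There are events $G_t$, determined by the data available at time $t$ and decreasing in $t$ within each round, with the following properties for $t$ in round $j$. First, $\mathbb P(G_t^c)\le\delta_j$. Second, on $G_t$ inequality (6) holds, and if $z_t$ is the $i$-th play of $z$ then (7) holds with
$$e=e_j(z,i):=C\Big(\sqrt{V(z)\ell_j/i}+B(S+\ell_j)/i\Big).$$

Summing the clipped surpluses proves Theorem 2.1. For Theorem 2.2 we must also prevent optimism about one suboptimal pair from causing extra plays of another. Rule (3) achieves this. Eventually each suboptimal pair is sampled enough for round $j$ during round $j-1$. The planner then returns the optimal policy with $\bar h\approx h^\star$, and each pair is tested as in a bandit problem.

## 4 Conclusion

Without resets, gaps alone do not control finite-time regret. The additional cost is linear in the optimal policy's mixing time and logarithmic in its return times.

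Several questions remain. Our optimality statements about the burn-in are minimax over a class, not per instance. We do not know whether the additive $S^2AB$ term is needed, or whether the term $C_{\rm sub}\log(1/\mu)$ in Theorem 2.2 is. The algorithm also requires $B$; see [FPL18, ZZC26] for obstacles to removing such prior knowledge.

## References

- [Agr20] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- [BK97] A. Burnetas, M. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*, 1997.
- [BM25] V. Boone, O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.
- [Boo25] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.
- [BZ24] V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
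- [CZZFD25] S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.
- [DMMZ21] C. Dann, T. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps. arXiv:2107.01264.
- [FCG10] S. Filippi, O. Cappé, A. Garivier. Optimism in reinforcement learning and Kullback–Leibler divergence. *Allerton*, 2010.
- [FPL18] R. Fruit, M. Pirotta, A. Lazaric. Near optimal exploration-exploitation in non-communicating Markov decision processes. arXiv:1807.02373.
- [FPLO18] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. arXiv:1802.04020.
- [GL97] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- [JOA10] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
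- [OPT18] J. Ok, A. Proutiere, D. Tranos. Exploration in structured reinforcement learning. *NeurIPS*, 2018.
- [PM22] F. Pesquerel, O.-A. Maillard. IMED-RL: Regret optimal learning of ergodic Markov decision processes. *NeurIPS*, 2022.
- [SJ19] M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
- [TB08] A. Tewari, P. Bartlett. Optimistic linear programming gives logarithmic regret for irreducible MDPs. *NIPS 20*, 2008.
- [WF23] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466.
- [XMD21] H. Xu, T. Ma, S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*, 2021.
- [ZJD21] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? *COLT*, 2021.
- [ZZC26] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

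---

## Appendix A. Proofs of the Main Regret Bounds

This appendix assumes Propositions 3.1 and 3.2. Let $J$ be the round containing $T$, so that $\ell_J\lesssim\log(\Lambda T)$. Rounds $0,\dots,j$ contain at most $2SA(j+1)$ epochs.

### A.1 Summing the Clipped Surpluses

Let $w_t$ be the potential of Proposition 3.1 for the epoch containing $t$. If the good event fails at the start of that epoch, let $w_t=0$. Put
$$c_j(z,i)=\min\{8B,\ (2e_j(z,i)-\gamma(z))_+\},$$
and let $c_t$ be its value for the play at time $t$. We always have $\frac12\mathrm{gap}-\mathsf Dw_t\le8B$. Hence, at every time,
$$\tfrac12\mathrm{gap}(z_t)\le c_t+8B\,\mathbb 1\{G_t^c\}+\mathsf Dw_t(z_t).\tag{8}$$

The last term is the conditional mean of $w_t(x_{t+1})-w_t(x_t)$, and these increments sum to at most $7B$ in each epoch. The middle term has total expectation at most $16B$.

For the first term, use $(a+b-\gamma)_+\le(a-\gamma/2)_++(b-\gamma/2)_+$. Note that $\gamma\le B/2$. Comparison with integrals gives, for every $\alpha\ge0$,
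$$\sum_{i\ge1}\Big(\frac\alpha{\sqrt i}-\frac\gamma2\Big)_+\le\frac{4\alpha^2}\gamma,\qquad 
\sum_{i\ge1}\min\Big\{8B,\Big(\frac\alpha i-\frac\gamma2\Big)_+\Big\}\le\alpha\Big(1+\log\frac{16B}\gamma\Big).$$
Therefore
$$\sum_{i\ge1}c_j(z,i)\lesssim\frac{V(z)\ell_j}{\gamma(z)}+B(S+\ell_j)\log\frac B{\gamma(z)} .$$
Since $c_j(z,i)$ is nondecreasing in $j$, the following hold on every trajectory, with sums taken over rounds $0,\dots,j$:
$$\sum_{t:\,z_t\in\mathcal Z_{\rm sub}}c_t\lesssim C_{\rm sub}\ell_j+S^2AB\log\Lambda,\qquad 
\sum_{t:\,z_t\in\mathcal Z_{\rm opt}}c_t\lesssim C_{\rm opt}\ell_j+S^2AB\log\Lambda.\tag{9}$$

The epochs cost $O(SAB(J+1))=O(C_{\rm sub}\ell_J)$ in total, so
$$R_T\lesssim(C_{\rm sub}+C_{\rm opt})\log(\Lambda T)+S^2AB\log\Lambda\le\Lambda^C(J+1).\tag{10}$$
This proves Theorem 2.1 when $T\le1/\mu$.

We can also multiply (8) by the indicator of an event $E$ determined before round $j$. This gives
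$$\mathbb E\Big[\mathbb 1_E\sum_{t\in\text{round }j}\mathrm{gap}(z_t)\Big]\le\Lambda^C(j+1)\mathbb P(E)+\frac{16B}{(j+1)^2}.\tag{11}$$

### A.2 Proof of Theorem 2.1

Now let $\mu>0$, and write $\pi^\star$ for the optimal policy. Let $j_0=\lceil C\log(\Lambda/\mu)\rceil$ for a sufficiently large $C$.

Cut round $j$ into windows of length $W=2^{\lfloor j/4\rfloor}$. There are at least $2^{3j/4}$ of them. Call a window *clean* if it lies in a single epoch, contains no suboptimal play, and visits every state. Let $F_j$ be the event that

- fewer than $2^{j/4}$ suboptimal plays occur in rounds $0,\dots,j$, and
- round $j$ has at least $2^{3j/4-1}$ clean windows.

**Lemma A.1.** For $j\ge j_0$, $\mathbb P(F_j^c)\le2^{-j/8}$.

*Proof.* By (10) and Markov's inequality, the first condition fails with probability at most $\Lambda^C(j+1)2^{-j/4}$.

By (4), the chain of $\pi^\star$ avoids a given state for $\lceil2\tau/\mu\rceil$ steps with probability at most $1/2$. So the probability that some window contains no suboptimal play and yet misses a state is at most
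$$2^jS\,2^{-\lfloor W/\lceil2\tau/\mu\rceil\rfloor}.$$
For $j\ge j_0$ the two probabilities sum to at most $2^{-j/8}$. Outside these events, at most $2^{j/4}+2SA(j+1)\le2^{3j/4-1}$ windows are not clean. ∎

Let $j>j_0$. On $F_{j-1}$, every optimal pair enters round $j$ with count at least $2^{3(j-1)/4-1}$. Then $2e_j(z,i)\le\gamma_0$ for all its plays in that round, so these plays have $c_t=0$. By (9), optimal pairs contribute at most
$$\sum_{j>j_0}\Lambda^C(j+1)2^{-(j-1)/8}\le1$$
in expectation after round $j_0$. Up to round $j_0$ they contribute $O(C_{\rm opt}\log(\Lambda/\mu)+S^2AB\log\Lambda)$. Substituting these bounds into (8) proves the theorem. ∎

### A.3 Proof of Theorem 2.2

Increase $j_0$ to $\lceil C\log(\Lambda/(\mu\eta))\rceil$ and put $\xi_j=2^{-j/3}$. We use two facts from Appendix C. First, $U_{z,j}(\cdot;N)$ is $1$-Lipschitz in the sup norm on $\{\mathrm{sp}\le3B\}$. Second, on the good event, if $N\ge S+\ell_j$ is the current count of $z$, then
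$$U_{z,j}(\bar h;N)\le r(z)+p_z\bar h+CB\sqrt{(S+\ell_j)/N}.\tag{12}$$

**Lemma A.2.** Consider an epoch in round $j>j_0$. Suppose that $F_{j-1}$ holds and that the good event holds at the start of the epoch.

(a) If $\bar\pi=\pi^\star$, then $\max u\le\xi_j$ and $\varepsilon\le\xi_j$.

(b) If every $z=(x,a)\in\mathcal Z_{\rm sub}$ satisfies $U_{z,j}(h^\star;N)\le g^\star+h^\star(x)-2\xi_j$ at its starting count $N$, then $\bar\pi=\pi^\star$.

*Proof.* By (2), each pair $z=(x,\bar\pi(x))$ satisfies
$$\bar g+\bar h(x)\le U_{z,j}(\bar h;N)+B2^{-j}.\tag{13}$$
If $z$ is optimal, its count is at least $2^{3(j-1)/4-1}$. Since $3/8>1/3$ and $j>j_0$, (12) and (13) give
$$0\le\varepsilon\le\mathsf Du(z)+\xi_j\mu/\tau.\tag{14}$$
Let $Y$ be any nonempty set containing all states where $\bar\pi\ne\pi^\star$. Run $\pi^\star$ from a maximizer of $u$ until it hits $Y$. Optional stopping, (14) and (4) give
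$$\max u\le\max_Yu+\xi_j.\tag{15}$$

For (a), take $Y$ to be a single zero of $u$. The bound on $\varepsilon$ is (14) at a maximizer of $u$.

For (b), suppose $Y=\{\bar\pi\ne\pi^\star\}$ is nonempty. At $x\in Y$, (13) and the Lipschitz property give
$$\varepsilon+u(x)\le\max u-2\xi_j+B2^{-j}<\max u-\xi_j.$$
This contradicts (15). ∎

**The planner returns $\pi^\star$.** For $j\ge j_0+2$ let $E_j=F_{j-2}\cap F_{j-1}\cap G_{2^j-1}$. This event is determined before round $j$. Assume it holds, and take a clean window in round $j-1$.

In this window, suboptimal pairs have counts below $2^{(j-1)/4}$ and optimal pairs have larger counts. The algorithm prefers small counts, yet it plays $\pi^\star$ at every state. So no suboptimal action was eligible at these visits. In particular $\bar\pi=\pi^\star$, and Lemma A.2(a) applies.

The failure of (3) now gives, for every $z=(x,a)\in\mathcal Z_{\rm sub}$ and its count $N$ in the window,
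$$U_{z,j}(h^\star;N)\le g^\star+h^\star(x)+3\xi_{j-1}-2^{-(j-1)/4}\le g^\star+h^\star(x)-2\xi_j .$$
The left side is nonincreasing in $N$, so this remains true throughout round $j$. By Lemma A.2, for $t$ in round $j$ we have $\bar\pi=\pi^\star$ and $\max u\le\xi_j$ on $E_j\cap G_t$.

**Counting suboptimal plays.** Suppose $z\in\mathcal Z_{\rm sub}$ is played at such a time $t\le T$, with count $n\ge1$. Then (3) holds. Hence some $q$ satisfies
$$n\,\mathrm{KL}(\hat p_{z,n}\|q)\le\beta_{J+1}+S\log(n+1),\qquad qh^\star\ge p_zh^\star+\mathrm{gap}(z)-B/n-\xi_j .$$
Let $\alpha=(\eta/\Lambda)^C$ and $n_0=(\Lambda/\eta)^C$ with $C$ large. Suppose $n\ge n_0$ and $\|\hat p_{z,n}-p_z\|_1\le\alpha$. Set $q'=(1-\alpha)q+\alpha\cdot\mathrm{uniform}$. Since $\alpha H+B/n+\xi_j\le\eta\,\mathrm{gap}(z)$, the law $q'$ is feasible in the definition of $\kappa_\eta(z)$.

We have $0\le\log(1/q')\le\log(S/\alpha)$. Also, laws within $\ell_1$-distance $\alpha\le1/2$ have entropies within $\alpha\log(S/\alpha)$. Therefore
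$$\kappa_\eta(z)\le\mathrm{KL}(p_z\|q')\le\mathrm{KL}(\hat p_{z,n}\|q')+2\alpha\log\frac S\alpha
\le\frac{\beta_{J+1}}n+\frac{S\log(n+1)}n+2\alpha+2\alpha\log\frac S\alpha .$$
This is impossible if $\kappa_\eta(z)=\infty$. Otherwise, by (5), the last three terms sum to at most $\eta\kappa_\eta(z)/4$. Thus
$$n\le\frac{\beta_{J+1}}{(1-\eta/4)\kappa_\eta(z)}.$$

Each value of $n$ accounts for at most one play. By Hoeffding's inequality, the expected number of $n$ with $\|\hat p_{z,n}-p_z\|_1>\alpha$ is at most $\sum_n2Se^{-2n\alpha^2/S^2}\le S^3/\alpha^2$. Finally,
$$\beta_{J+1}\le(1+\eta/4)\log T+C\log(\Lambda/\eta).$$
So the times with $E_j\cap G_t$ contribute at most $(1+\eta)K_\eta(\mathcal M)\log T+(\Lambda/\eta)^C$ to the regret.

**Remaining times.** By (10), rounds $j<j_0+2$ contribute at most $C(C_{\rm sub}+C_{\rm opt})\log(1/\mu)+(\Lambda/\eta)^C$. Times at which $G_t$ fails contribute $O(B)$. Since $\mathbb P(E_j^c)\lesssim2^{-j/8}$, (11) shows that later rounds in which $E_j$ fails also contribute $O(B)$. ∎

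## Appendix B. Proof of the Clipping Bound (Proposition 3.1)

We use the identity
$$\mathsf D(f^2)(z)=\mathrm{Var}_z(f)+(p_zf+f(x))\,\mathsf Df(z).\tag{16}$$

**Optimism of the gain.** Apply (6) at a zero of $u$. There $\mathsf Du=p_zu$ and $\lambda\mathrm{Var}_z(u)\le4B\lambda\,p_zu=p_zu/4$. Hence $\varepsilon\ge0$.

**Removing the variances.** Define
$$u_1=u+2\lambda u^2,\qquad u_2=\min\{u-\lambda u^2,\ 3B/4\}.$$
Then $0\le u_1\le\frac32u\le6B$ and $u-\lambda u^2\ge\frac34u$.

By (16), $\mathsf Du_1=\theta\,\mathsf Du+2\lambda\mathrm{Var}_z(u)$ for some $\theta\in[1,2]$. This is at least $\theta(\mathsf Du+\lambda\mathrm{Var}_z(u))$, so (7) implies
$$\mathsf Du_1(z)\ge\varepsilon+\mathrm{gap}(z)-2e.\tag{17}$$

Likewise, $\mathsf D(u-\lambda u^2)=\theta'\mathsf Du-\lambda\mathrm{Var}_z(u)$ for some $\theta'\in[\frac12,1]$. This is at most $\theta'(\mathsf Du-\lambda\mathrm{Var}_z(u))$. If $u_2(x)<3B/4$, then $u(x)<B$ and (6) applies. Otherwise $x$ maximizes $u_2$. In both cases,
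$$\mathsf Du_2\le\varepsilon\quad\text{on }\mathcal Z_{\rm opt}.\tag{18}$$

On $\mathcal Z_{\rm opt}$ we have $|\mathsf Dh^\star|=|g^\star-r|\le1$, so (16) also gives
$$\mathsf D\big(\gamma_0(h^\star)^2\big)(z)\ge\gamma(z)-3H\gamma_0\quad\text{on }\mathcal Z_{\rm opt}.\tag{19}$$

**Case 1: $\varepsilon\ge3H\gamma_0$.** Take $w=u_1+\gamma_0(h^\star)^2$. The second summand lies in $[0,\mathrm{gap}_{\min}/80]$ because $H\le\tau$. So $0\le w\le7B$.

On $\mathcal Z_{\rm opt}$, (17) and (19) give $\mathsf Dw\ge\gamma-2e$. On $\mathcal Z_{\rm sub}$, (17) gives $\mathsf Dw\ge\frac34\mathrm{gap}-2e$. Each of these implies the claim.

**Case 2: $\varepsilon<3H\gamma_0$.** Let $X_0=\{u_2\le6H\tau\gamma_0\}$. We claim that $X_0$ has stationary mass above $1/2$ under every optimal policy. If not, (4) shows that its complement is hit from a zero of $u$ in expected time at most $2\tau$. Optional stopping with (18) then gives $6H\tau\gamma_0\le2\tau\varepsilon$, a contradiction.

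So every optimal policy hits $X_0$ in expected time at most $2\tau$. Let $\phi(x)\in[0,2\tau]$ be the largest such expected time from $x$. The Bellman equation of this finite maximization problem gives $\mathsf D\phi(z)\le-1$ for all $z=(x,a)\in\mathcal Z_{\rm opt}$ with $x\notin X_0$.

Since $6H\tau\gamma_0<3B/4$, on $X_0$ we have $u_1\le2u_2\le12H\tau\gamma_0$. Set
$$y=u_1+\gamma_0(h^\star)^2-3H\gamma_0\phi-13H\tau\gamma_0,\qquad w=y_+ .$$
Then $w=0$ on $X_0$. Also $u_1-19H\tau\gamma_0\le y\le u_1$, so
$$u_1-\mathrm{gap}_{\min}/4\le w\le u_1.$$

On $\mathcal Z_{\rm sub}$, this and (17) again give $\mathsf Dw\ge\frac34\mathrm{gap}-2e$.

Now let $z=(x,a)\in\mathcal Z_{\rm opt}$. If $w(x)=0$, then $\mathsf Dw(z)\ge0$. If $w(x)>0$, then $x\notin X_0$, and (17) and (19) give $\mathsf Dw(z)\ge\mathsf Dy(z)\ge\gamma(z)-2e$. The claim follows in each case. ∎

## Appendix C. $\mathsf{EarlyUCB}$ and Its Surpluses

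### C.1 Planning

Write $I^{\rm B}(v)=\hat pv+\sqrt{a\mathrm{Var}_{\hat p}(v)+b^2}$, where $b\ge3Ba$. Its derivative in $v(y)$ is
$$\hat p(y)\Big(1+\frac{a\,(v(y)-\hat pv)}{\sqrt{a\mathrm{Var}_{\hat p}(v)+b^2}}\Big).$$
On the convex set $\{\mathrm{sp}(v)\le3B\}$ these derivatives are nonnegative and sum to one. So $I^{\rm B}$ is $1$-Lipschitz there in the sup norm. The same holds for $I^{\rm KL}$, $U$, $\mathcal T$ and $\Gamma$, since maxima and minima preserve this property. All these maps commute with adding constants.

With $\varrho=1-2^{-j}/6$, the map $v\mapsto\Gamma\mathcal T(\varrho v)$ is therefore a contraction of this set. Starting from $0$, after $O((j+1)2^j)$ iterations we have $\|\Gamma\mathcal T(\varrho v)-v\|_\infty\le B2^{-j}/4$. Then $\bar h=\varrho v$ satisfies (2).

### C.2 The Good Event

For $t$ in round $j$, let $G_t$ be the event that the following hold for every $z$ and every $1\le n\le n_t(z)$. Here $p=p_z$, $\hat p=\hat p_{z,n}$, $\ell=\ell_j$ and $k=(S+\ell)/n$.

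1. $n\,\mathrm{KL}(\hat p\|p)\le\beta_j+S\log(n+1)$.
2. $\mathrm{KL}(\hat p\|p)\le2k$.
3. $|(\hat p-p)h^\star|\le\sqrt{2V(z)\ell/n}+Bk$.

We may draw an i.i.d. sequence of transitions for each pair in advance.

For item 1, mix the likelihood ratios against $p$ over a uniform prior on the simplex. The result is a nonnegative supermartingale that is at least $(n+1)^{-S}e^{n\mathrm{KL}(\hat p\|p)}$. By Ville's inequality, item 1 fails for a given pair with probability at most $e^{-\beta_j}$.

For item 2, [Agr20, Theorem I.3] gives $\mathbb E\,e^{n\mathrm{KL}(\hat p\|p)/2}\le2^{S-1}$. So it fails for a given $(z,n)$ with probability at most $e^{-\ell}$. By Bernstein's inequality, item 3 fails with probability at most $2e^{-\ell}$.

A union bound over $z$ and $n<2^{j+1}$ gives
$$\mathbb P(G_t^c)\le SA\big(e^{-\beta_j}+3\cdot2^{j+1}e^{-\ell_j}\big)\le\delta_j.$$
Item 2 and Pinsker's inequality give $\hat p\bar h\le p\bar h+3B\sqrt k$. Together with the definition of $I^{\rm B}$, this proves (12).

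### C.3 Proof of Proposition 3.2

Work on $G_t$. The Donsker–Varadhan inequality, item 2, and $e^s\le1+s+s^2$ for $|s|\le1$ give
$$|(\hat p-p)f|\le\theta\,\mathrm{Var}_p(f)+2k/\theta\qquad\text{whenever }\theta>0\text{ and }\theta\,\mathrm{sp}(f)\le1.\tag{20}$$
This holds for all $f$ simultaneously, including data-dependent ones. Taking $f=u$ and $\theta=\lambda/2$, and adding item 3, we get
$$|(\hat p-p)\bar h|\le\sqrt{2V\ell/n}+\tfrac\lambda2\mathrm{Var}_p(u)+65Bk.\tag{21}$$

Next apply (20) with $\theta=1/(18B^2)$ to $(\bar h-\hat p\bar h)^2$ and to $(\bar h-p\bar h)^2$. Both lie in $[0,9B^2]$, so $\theta\mathrm{Var}_p(f)\le pf/2$. This yields
$$\mathrm{Var}_p(\bar h)\le2\mathrm{Var}_{\hat p}(\bar h)+72B^2k,\qquad \mathrm{Var}_{\hat p}(\bar h)\le2\mathrm{Var}_p(\bar h)+72B^2k .$$
Also $|\sqrt{\mathrm{Var}_p(\bar h)}-\sqrt V|\le\sqrt{\mathrm{Var}_p(u)}$. Using $\ell/n\le k$ and the AM–GM inequality, we obtain
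$$\sqrt{2V\ell/n}\le2\sqrt{\mathrm{Var}_{\hat p}(\bar h)\ell/n}+\tfrac\lambda2\mathrm{Var}_p(u)+28Bk,$$
$$\sqrt{8\mathrm{Var}_{\hat p}(\bar h)\ell/n}\le4\sqrt{V\ell/n}+\tfrac\lambda2\mathrm{Var}_p(u)+152Bk .$$
Combine these with (21) and the inequalities $(a+b)/\sqrt2\le\sqrt{a^2+b^2}\le a+b$. Since $150/\sqrt2>93$,
$$-\lambda\mathrm{Var}_p(u)\le I^{\rm B}_{z,n,j}(\bar h)-p\bar h\le\lambda\mathrm{Var}_p(u)+6\sqrt{V\ell/n}+370Bk.\tag{22}$$
Items 2 and 3 remain true when $\ell$ increases. So (22) also holds at level $j+1$, with $\ell=\ell_{j+1}\lesssim\ell_j$.

**Proof of (6).** Item 1 gives $I^{\rm KL}_{z,n,j}(\bar h)\ge p\bar h$. With (22), every index used in planning satisfies
$$U_{z,j}(\bar h;N)\ge r(z)+p_z\bar h-\lambda\mathrm{Var}_z(u).$$
Suppose $\Gamma$ truncates $\mathcal T\bar h$ at $x$. Then (2) gives $\bar h(x)\ge\bar h(x')+2B$ for a minimizer $x'$ of $\mathcal T\bar h$, and so $u(x)\ge B$. Thus $u(x)<B$ implies $\bar g+\bar h(x)\ge\mathcal T\bar h(x)$. Subtracting $g^\star+h^\star(x)=r(z)+p_zh^\star$ for $z\in\mathcal Z_{\rm opt}$ gives (6).

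**Proof of (7).** The played pair satisfies either (13) at its count at the start of the epoch, or (3) at its current count. By the epoch rule, either count $N$ satisfies $i\le2(N\vee1)$. Also $2^{-j}\le2/i$.

If $N\ge1$, use the upper bound in (22) with $n=N$. If $N=0$, use $\max\bar h\le p_z\bar h+3B$. In both cases
$$\bar g+\bar h(x)\le r(z)+p_z\bar h+\lambda\mathrm{Var}_z(u)+e_j(z,i).$$
Subtracting $g^\star+h^\star(x)=r(z)+p_zh^\star+\mathrm{gap}(z)$ gives (7). ∎

## Appendix D. Lower Bounds

### D.1 Construction of the Hard Instances

Fix an integer $m\ge1$ and numbers $H_0\ge2$, $L\ge2H_0$, $0<\Delta\le1/8$ and $0<\rho\le1/4$. There are $m$ *choice states* $c_1,\dots,c_m$ and $m+1$ *regions* numbered $0,\dots,m$. Region $k$ has two states $k^+$ and $k^-$; it is a variant of the two-state gadget of [JOA10]. The process starts at $c_1$.

In the base instance $\mathcal M_0$, the actions inside a region are as follows.

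- Action 1 has reward $1$ at $k^+$ and $0$ at $k^-$. With probability $1/L$ it moves to a uniform choice state. With probability $\omega=1/H_0-1/L$ it redraws the sign uniformly. Otherwise it stays.
- Every other action is an *exit*. It has reward $0$, moves to a uniform choice state with probability $1/(4H_0)$, and otherwise stays.

The actions at $c_k$ enter a region with a uniform sign, according to this table.

| Action | Reward | Probability of region $0$ | Probability of region $k$ |
|---|---|---|---|
| $1$ | $1/2$ | $1-\rho$ | $\rho$ |
| $2$ | $1/2-\Delta$ | $\rho$ | $1-\rho$ |
| $a\ge3$ | $1/2-\Delta$ | $1-\rho$ | $\rho$ |

For $1\le i\le m$ and $a\ge2$, the alternative $\mathcal M_{i,a}$ differs from $\mathcal M_0$ in one respect.

- If $a\ge3$, the sign drawn after $(c_i,a)$ is $+$ with probability $\frac12+2\Delta/H_0$.
- If $a=2$, a sign redrawn in region $i$ is $+$ with probability $\frac12+\vartheta$, where
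$$\vartheta=\frac{\chi}{L\omega H_0}\le\frac{8\Delta}L,\qquad \chi=\frac{2\Delta}{1-2\rho}\le4\Delta .$$

**Gaps and span.** Let $s=0$ in $\mathcal M_0$, $s=\Delta$ if $a\ge3$, and $s=(1-\rho)\chi-\Delta\le3\Delta$ if $a=2$. Put $\zeta=s/(m(L+1))$. Substitution shows that the optimality equation is solved, up to normalization, by
$$g^\star=\tfrac12+\zeta,\qquad h^\star(c_k)=s\,\mathbb 1\{k=i\}-\frac sm,\qquad h^\star(k^\pm)=\pm\frac{H_0}2-L\zeta+\chi\,\mathbb 1\{k=i,\ a=2\}.$$
Action 1 is optimal everywhere, except that $a$ is optimal at $c_i$ in $\mathcal M_{i,a}$. The other actions at choice states have gap $\Delta$ or $2\Delta$. An exit at state $y$ has gap $g^\star+h^\star(y)/(4H_0)\ge1/4$. So the optimal policy is unique, $\mathrm{gap}_{\min}=\Delta$, and the span is at most $2H_0$.

**Mixing time.** Under the optimal policy, the next visit to a choice state occurs after a time $\sigma\ge1$ of mean at most $L+1$, and that state is uniform. Given $f$, let $v(x)=\mathbb E_x\sum_{t=0}^{\sigma-1}(f(x_t)-c)$. Choose $c\in[0,1]$ so that $v$ averages to zero over the choice states. Then $v-Pv=f-c$ and $\mathrm{sp}(v)\le L+1$.

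**Ergodicity, rarity and diameter.** A cycle from a uniform choice state visits any given state with probability at least $\rho/(4m)$, under every policy. So all instances are ergodic. Optimal cycles have mean length $L+1$, so the optimal stationary probabilities are at least $\rho/(4m(L+1))$.

With exits, a cycle has mean length $4H_0+1$. Suitable actions at the choice states reach any target with probability $\gtrsim1/m$ per cycle. So the diameter is $O(mH_0)$.

### D.2 A Testing Bound

Fix an algorithm, and let $R$ be its largest regret $R_T$ over these instances. Fix an integer $4\le T'\le T$. Let $N_{i,a}$ count the plays of $(c_i,a)$ up to time $T'$. Let $\mathrm{KL}_{i,a}$ be the divergence from the law of this history under $\mathcal M_0$ to its law under $\mathcal M_{i,a}$.

In any two consecutive steps, $c_i$ is visited with conditional probability at least $1/(2mL)$. Put $\nu=T'/(16mL)$. By a Chernoff bound, $c_i$ is visited fewer than $\nu$ times with probability at most $e^{-\nu/4}\le4/\nu$. Markov's inequality then gives
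$$\mathbb P_0(N_{i,a}\ge\nu/2)\le\frac{2R}{\Delta\nu},\qquad \mathbb P_{i,a}(N_{i,a}<\nu/2)\le\frac{2R}{\Delta\nu}+\frac4\nu .$$
By the Bretagnolle–Huber inequality, these probabilities sum to at least $\frac12e^{-\mathrm{KL}_{i,a}}$. Hence
$$\mathrm{KL}_{i,a}\ge\log\frac{T'}{128\,mL\,(R/\Delta+1)}.\tag{23}$$

For upper bounds, use $\mathrm{kl}(\frac12,\frac12+x)\le3x^2$ for $0\le x\le\frac14$. This gives
$$\mathrm{KL}_{i,a}\le\frac{12\Delta^2}{H_0^2}\,\mathbb E_0N_{i,a}\qquad(a\ge3).\tag{24}$$

For $a=2$, convexity shows that each play of action 1 in region $i$ contributes at most $3\omega\vartheta^2\le192\Delta^2/(H_0L^2)$. Each such play leaves the region with probability $1/L$. So their expected number is at most $L$ times the expected number of entries, which is at most $\mathbb E_0N_{i,2}+\rho T'$. Thus
$$\mathrm{KL}_{i,2}\le\frac{192\Delta^2}{H_0L^2}\min\big\{T',\ L(\mathbb E_0N_{i,2}+\rho T')\big\}.\tag{25}$$

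### D.3 Proof of Theorem 2.3

For the upper bound, apply Theorem 2.1 with $B=H$. On $\mathfrak M$ we have $C_{\rm sub}\lesssim SAH^2/\Delta$ and $C_{\rm opt}\lesssim SH\tau/\Delta$.

For the lower bound, take
$$m=\lfloor(S-2)/3\rfloor,\qquad H_0=H/2,\qquad L=\tau/2,\qquad \rho=4m(L+1)\mu.$$
All instances then belong to $\mathfrak M$. We use two values of $T'$, both at least a large power of $SAH\tau/\Delta$. For either value, if $R\ge T'^{1/3}$ then $R\ge(SAH\tau/\Delta)\log T'$, which implies the corresponding bound below. Otherwise, (23) gives $\mathrm{KL}_{i,a}\ge\frac12\log T'$ for all $i$ and $a\ge2$.

First take $T'=T$. By (24),
$$R\ge\Delta\sum_{i}\sum_{a\ge3}\mathbb E_0N_{i,a}\gtrsim\frac{SAH^2}\Delta\log T .$$

Next take $T'=\min\{T,\lfloor1/\rho\rfloor\}\ge\min\{T,1/\mu\}^{1/2}$. Then $\rho T'\le1$, and (25) gives
$$\mathbb E_0N_{i,2}\ge \frac{H_0L\log T'}{384\Delta^2}-1\gtrsim \frac{H\tau\log T'}{\Delta^2}.$$
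Summing over $i$ yields $R\gtrsim(SH\tau/\Delta)\log\min\{T,1/\mu\}$. The larger of the two bounds is at least a constant times $\Psi$. ∎

### D.4 Proof of Proposition 2.4

Take $m=1$, $A=2$, $H_0=2$, $\Delta=1/8$, $\rho=1/4$, $L=\sqrt T$ and $T'=T$. Consider the instances $\mathcal M_0$ and $\mathcal M_{1,2}$. Items 1 and 2 follow from Appendix D.1 and (5).

By (25), $\mathrm{KL}_{1,2}\le3/2$. Then (23) gives $8R+1\ge e^{-3/2}\sqrt T/128$, which proves item 3. ∎
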